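# The worst-case cost of threshold admission in a queue with state-dependent batch arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legros (2021) studied threshold admission in a multi-server queue whose arrival rate depends on the number of customers present. That paper asks for an extension to arbitrary arrival rates and suggests that batches of equal size would leave most of its results intact. We determine how far this extension can go when batches of $b$ customers are accepted or rejected whole, service is exponential, and holding and rejection costs are linear.

In the worst case over arrival rates, costs and the number of servers, the best threshold costs $(1+o(1))\sqrt{\log_2 b/\ln\ln b}$ times as much as an optimal stationary policy as $b\to\infty$. With $s$ servers, the worst-case ratio stays bounded as $b\to\infty$ if and only if $s=O(b/\ln b)$. It is at least 2 for every $b\ge2$ and every $s$. When the arrival rate is increasing, thresholds can still be suboptimal, but they lose at most a factor 2. When batches of sizes 1 and $b\geq 3$ are mixed, the loss can approach a factor $b$, even with one server and a separate threshold for each size.

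**Keywords:** Queueing; admission control; batch arrivals; state-dependent arrivals; worst-case analysis.

## 1 Introduction

A visible queue affects its own demand. Some customers read a crowd as a sign of quality, while others are put off by the wait. A mixed population can therefore produce an arrival rate that varies irregularly with the number of customers present. Legros (2021) considered a manager who rejects arrivals in such a queue. Threshold policies are natural here because they reduce the control problem to the choice of a capacity.

With single arrivals, the first state in which a deterministic policy rejects is never exceeded. Every such policy therefore acts as a threshold, whatever the arrival rates. A batch, however, can jump over a rejection state. The conclusion of Legros (2021) proposes two extensions: to arbitrary arrival rates, and to batches, which are expected to preserve most of the results when their sizes are equal. We examine the two together.

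Threshold optimality does not survive, and we measure what is lost. For batches of size $b$ and $s$ servers, the loss is governed by

$$
D=\frac{\sum_{i=1}^{b}1/\min(i,s)}{\sum_{i=b+1}^{2b}1/\min(i,s)}.
$$

This compares the time needed to clear a first batch with the extra time needed to clear a second one. Our main result is that the worst-case ratio between the cost of the best threshold and the optimal cost is asymptotic to $\sqrt{D/\ln D}$ as $D\to\infty$. The lower bound is an explicit family of queues. The upper bound holds for all arrival rates and has the same leading constant. Thus no constant guarantee holds for all $b$ and $s$, although the loss grows very slowly.

For equal batches, we also prove a factor-2 guarantee when the arrival rate is increasing, or when an empty system attracts few customers. The constant is sharp in the second case. Finally, we show that equal batch sizes are essential to the slow growth.

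**Structure of the paper.** Section 2 reviews related work and Section 3 sets up the model. Section 4 treats arbitrary arrival rates. Section 5 considers increasing rates and unequal batches, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Literature review

**Admission control with single arrivals.** Threshold admission goes back to Naor (1969), and Koole (2007) surveys the monotonicity methods used to justify it. Niño-Mora (2002) treats state-dependent rates under concavity conditions. Legros (2021) considers decreasing convex rates and increasing rates. We write the optimality equations in terms of differences and verify them against stationary probabilities, following that paper, Koçağa and Ward (2010), and Adusumilli and Hasenbein (2010).

**Admission control with batches.** Örmeci and Burnetas (2004, 2005) study loss systems with batch arrivals, and Yildirim and Hasenbein (2010) study admission and pricing in a queue. The closest work on whole-batch acceptance is Çil, Örmeci and Karaesmen (2007). For a finite buffer, they prove monotonicity properties with one server and constant batch sizes, and give counterexamples when sizes vary. These studies concern the structure of optimal policies under exogenous arrivals. We know of no earlier worst-case bound for thresholds under state-dependent batch arrivals.

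**Guarantees for simple policies.** Our performance measure is in the spirit of Besbes, Elmachtoub and Sun (2022) and Bergquist and Elmachtoub (2023). They obtain constant-factor guarantees for static prices in loss systems and queues. Their customers arrive singly, and demand responds to the price rather than directly to the state.

## 3 Model description

**The queueing model.** There are $s$ exponential servers of rate 1 and an unlimited waiting room. With $x$ customers present, the service rate is $\mu(x)=\min(x,s)$, and batches of $b$ customers arrive at rate $\lambda(x)\ge0$. We assume only that $\lambda(0)>0$. Define

$$
I(x)=\{x+1,\dots,x+b\},\qquad \tau(x)=\sum_{z\in I(x)}\frac1{\mu(z)},\qquad \rho(z)=\frac{\lambda(z)}{\mu(z)}\quad(z\ge1).
$$

The function $\tau$ is nonincreasing, and $D=\tau(0)/\tau(b)$.

**Optimization problem.** Each customer present costs $c_N>0$ per time unit, and each rejected customer costs $c_R>0$. We choose the monetary unit so that $bc_R=1$.

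A stationary policy $\pi$ accepts a whole batch in state $x$ with probability $p(x)$ and otherwise rejects it. As in Legros (2021), we consider stable policies: the chain started from 0 is positive recurrent, with stationary probabilities $q_x$. We call $f_x=\lambda(x)q_x$ the *flow* at $x$. With $N$ the stationary number of customers, the long-run cost is

$$
g^\pi=c_NE(N)+\sum_{x\ge0}(1-p(x))f_x. \tag{1}
$$

Let $g$ be the infimum of $g^\pi$. The policy with *threshold* $n\ge0$ accepts exactly when $x<n$, and its cost is $g^n$. We study

$$
R(b,s)=\sup_{\lambda,\,c_N}\ \frac{\inf_n g^n}{g}.
$$

**Balance equations.** Equating the rates of upward and downward crossings of level $z\geq1$ gives

$$
\mu(z)q_z=\sum_{x:\,z\in I(x)}p(x)f_x. \tag{2}
$$

Consequently,

$$
f_z=\rho(z)\sum_{x:\,z\in I(x)}p(x)f_x,\qquad \sum_{x\ge0}p(x)f_x\tau(x)=1-q_0. \tag{3}
$$

## 4 Admission control with arbitrary arrival rates

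### 4.1 Optimality equations

Given numbers $\Delta(z)$, $z\ge1$, write $S(x)=\sum_{z\in I(x)}\Delta(z)$ and $u(x)=\min(S(x),1)$. In the solution below, $S(x)$ is the marginal cost of admitting a batch in state $x$.

**Lemma 1.** *We have $g>0$, and there is a sequence $\Delta$, with $\Delta(z)>1$ for all large $z$, such that*

$$
g=\lambda(0)u(0),\qquad \mu(z)\Delta(z)=c_Nz-g+\lambda(z)u(z)\quad(z\ge1). \tag{4}
$$

*Every stable policy of finite cost satisfies*

$$
c_NE(N)+\sum_x(1-p(x))f_xu(x)=g+\sum_xp(x)f_x(S(x)-1)^+. \tag{5}
$$

*Accepting exactly when $S(x)\le1$ is optimal.*

In particular, $R(1,s)=1$. For irregular arrival rates $\Delta$ may take negative values, but its sums over a batch cannot.

**Lemma 2.** *For all arrival rates, $S(x)\ge0$ for every $x\geq0$. If $\lambda$ is nondecreasing, or if $c_N\ge\lambda(0)$, then $\Delta(z)\ge0$ for every $z\geq1$.*

### 4.2 The worst-case cost of a threshold

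**Theorem 1.** *For all $b\ge2$ and $s\ge1$,*

$$
2\le R(b,s)\le5+\sqrt{9+2D}.
$$

*Moreover, as $D\to\infty$, uniformly in $b$ and $s$,*

$$
R(b,s)=(1+o(1))\sqrt{\frac{D}{\ln D}}.
$$

**Corollary 1.** *As $b\to\infty$,*

$$
\sup_{s\ge1}R(b,s)=(1+o(1))\sqrt{\frac{\log_2b}{\ln\ln b}}.
$$

*If $s$ varies with $b$, then $R(b,s)$ remains bounded if and only if $s=O(b/\ln b)$.*

For the upper bound, we choose a threshold that rejects only where $u$ is at least about $1/2$. By (5), its remaining loss comes from admitting batches that the optimal policy rejects. If every threshold is expensive, each such admission must trigger many further admissions. These take service time, and the second identity in (3) limits how many there can be.

### 4.3 Building blocks for the lower bounds

We describe the examples through the relative flows $\varphi_x=f_x/f_0$, which the first identity in (3) determines recursively. For a deterministic policy that accepts in finitely many states, the rejection cost is

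$$
\frac{\sum_{x\text{ rejecting}}\varphi_x}{1/\lambda(0)+\sum_{x\text{ accepting}}\varphi_x\tau(x)}. \tag{6}
$$

A large arrival rate beyond a given state rules out all high thresholds.

**Lemma 3.** *Fix $\lambda(0),\dots,\lambda(e)$, and suppose that state $e$ has positive flow under threshold $e$. Set $\lambda(x)=\Lambda$ for $x>e$. Then $\inf_{n>e}g^n\to\infty$ as $\Lambda\to\infty$.*

The next construction contains states in which admitting one batch generates two batches later. Let $b\ge2$, $0<\varepsilon\le1$ and $\kappa=1/(1+2\varepsilon)$. Let $m$ be the least positive integer with $\kappa^m\le\varepsilon$. The *block starting at $e_0$* has $e_i=e_0+i(2b+1)$ and, for $0\le i<m$,

$$
\rho(e_i+1)=\varepsilon,\qquad \rho(e_i+b)=\rho(e_i+b+1)=1,\qquad \rho(e_{i+1})=\kappa.
$$

All other states in $(e_0,e_m]$ have arrival rate zero. The *selective rule* accepts at $e_i$, $e_i+b$ and $e_i+b+1$ for $0\le i<m$, and rejects at every other state $x\ge e_0$.

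**Lemma 4.** *Suppose that $e_0$ has relative flow $F$ and that no state in $(e_0-b,e_0)$ has positive flow.*

1. *Any threshold $n\in[e_0,e_m]$ rejects a relative flow of at least $F$ in the block, and accepts at most $7mF$ there.*
2. *The selective rule rejects a relative flow of at most $(\frac12+2\varepsilon)F$ in the block. The batches that it accepts never take the state above $e_m$.*

One block gives the factor 2. To obtain unbounded growth, Appendix E places about $\ln D/(2\varepsilon)$ states of small arrival rate just below $b$. Rejecting in these states costs about $\frac12\ln D$ per busy period, whereas accepting multiplies the later flow by about $\sqrt D$. A large arrival rate in state $b$ makes it expensive for a threshold to stop early.

## 5 Increasing rates and unequal batches

### 5.1 Analysis of the increasing case

**Theorem 2.** *Suppose that $\lambda$ is nondecreasing, or that $c_N\ge bc_R\lambda(0)$. Then some threshold satisfies $g^n\le2g$. Under the second condition, the constant 2 is best possible for every $b\ge2$ and $s\ge1$.*

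The second condition places no restriction on $\lambda(x)$ for $x\ge1$. Under the first condition, the constant cannot be lowered to 1, even for pairs.

**Numerical illustration.** Take $b=2$, $s=4$, $\lambda(1)=1/4$, $\lambda(2)=\lambda(3)=\lambda(4)=3/2$, and $\lambda(x)=\Lambda\ge4$ for $x\ge5$. Equation (3) gives the following values.

| Accepting states | Rejected relative flow |
|---|---|
| none | $1$ |
| $0$ | $1$ |
| $0,1$ | $17/16$ |
| $0,1,2$ | $121/128$ |
| $0,1,2,3$ | more than $1$ |
| $0,2$ | $116/128$ |

Choose $\lambda(0)$ small, then $\Lambda$ large, and then $c_N$ small. The arrival rate is nondecreasing. By (6) and Lemma 3, the ratio between the cost of the best threshold and the cost of the last policy approaches $121/116$.

### 5.2 Batches of unequal size

Suppose now that single customers and batches of size $b$ each arrive at rate $\lambda(x)$. Decisions may depend on the size, and rejection still costs $c_R$ per customer. A *threshold pair* uses a separate threshold for each size.

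**Proposition 1.** *For all $b\ge3$, $s\ge1$ and $\delta>0$, there are arrival rates and positive costs for which every threshold pair costs at least $b-\delta$ times the optimal cost.*

With one server and equal sizes, we have $D=1$, so Theorem 1 bounds the ratio by 9 for every $b$. Adding single customers makes it grow at least linearly in $b$.

## 6 Conclusion

For equal batches accepted whole, the threshold optimality of the single-arrival model is replaced by an approximation guarantee. Its worst-case value over all arrival rates is asymptotic to $\sqrt{D/\ln D}$, and it is at most 2 for increasing rates.

The examples behind Theorem 1 and Proposition 1 use irregular rates that vanish in many states. For nondecreasing rates, we have only placed the worst-case constant between $121/116$ and 2. Determining it remains open, as does the corresponding problem when part of a batch may be admitted.

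## A Proof of Lemma 1

*Proof.* Choose $z_0$ with $c_Nz_0>s+\lambda(0)$. For $\gamma\in[0,\lambda(0)]$, set

$$
\Delta(z)=\frac{c_Nz-\gamma+\lambda(z)}{\mu(z)}>1\qquad(z\ge z_0).
$$

The second equation of (4), with $\gamma$ in place of $g$, holds for $z\ge z_0$. Use it to define $\Delta(z_0-1),\dots,\Delta(1)$ successively.

The function $\lambda(0)u(0)-\gamma$ is continuous in $\gamma$. It is positive at $\gamma=0$, where every $\Delta(z)$ is positive, and nonpositive at $\gamma=\lambda(0)$. Fix a zero $\gamma>0$.

Consider a stable policy of finite cost. Its accepted flow is at most $s/b$ by (3), and its rejected flow is finite. Since $u$ is bounded, $\sum_zq_z\mu(z)|\Delta(z)|<\infty$. Multiply the equation for each state by its stationary probability, sum, and apply (2). This gives

$$
\sum_xp(x)f_xS(x)=c_NE(N)-\gamma+\sum_xf_xu(x),
$$

which is (5) with $\gamma$ in place of $g$.

Since $u\le1$, we obtain $g^\pi\ge\gamma$. The policy that accepts exactly when $S(x)\le1$ has finitely many accepting states and attains equality. Hence $\gamma=g$. □

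## B Proof of Lemma 2

*Proof.* Write $\Delta(z)=h(z)+\rho(z)u(z)$, where $h(z)=(c_Nz-g)/\mu(z)$ is nondecreasing on $z\ge1$.

Suppose that $y$ is the largest state with $S(y)<0$. Then $\Delta(z)\ge h(z)$ for $z>y$, so $h(y+1)<0$. We show by downward induction that $S$ is negative on $[0,y]$.

Assume that it is negative on $[x,y]$, with $x\ge1$. Then $\Delta(z)\le h(z)<0$ on this interval. If $x+b\le y$, every term of $S(x-1)$ is negative. Otherwise,

$$
S(x-1)=S(x)+\Delta(x)-\Delta(x+b)\le S(x)+h(x)-h(x+b)<0.
$$

Thus $S(0)<0$, contradicting $\lambda(0)u(0)=g>0$. This proves the first statement.

If $c_N\ge\lambda(0)$, then $c_N\ge g$. Hence $h\ge0$, and so $\Delta\ge0$.

Now let $\lambda$ be nondecreasing, and put $V(x)=\sum_{z=1}^x\Delta(z)$. Suppose that some $\Delta(z)$ is negative. Since $\Delta$ is eventually positive, $V(y)-V(x)$ attains a negative minimum over $0\le x<y$.

Compare a minimizing pair with $(x+b,y+b)$, $(x,y-1)$ and, if $x\ge1$, $(x-1,y)$. This gives $S(y)\ge S(x)$, $\Delta(y)\le0$ and $\Delta(x)\ge0$, respectively. Reading $\mu(0)\Delta(0)$ as zero, (4) yields

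$$
0\ge\mu(y)\Delta(y)-\mu(x)\Delta(x)=c_N(y-x)+\lambda(y)u(y)-\lambda(x)u(x)>0,
$$

a contradiction. □

## C Proof of the upper bounds in Theorem 1

*Proof.* Fix an instance and put

$$
K=\frac{\inf_ng^n}{g},\qquad t(x)=g\tau(x),\qquad M=t(0),\qquad w(z)=\frac{c_Nz+\lambda(z)u(z)}{\mu(z)}.
$$

Lemma 2 gives $w\ge0$, and (4) gives

$$
\sum_{z\in I(x)}w(z)=S(x)+t(x). \tag{7}
$$

**Step 1: Choice of a threshold.** Let $0\le\varepsilon\le1/2$ and $\theta=(1-\varepsilon)/2$, and assume $K>1/\theta$. Call a state *low* if $u(x)<\theta$. State 0 is low, since $g=u(0)g^0$.

Let $n$ be the least nonnegative integer such that $\{n,\dots,n+b-1\}$ contains no low state. It exists because $u$ is eventually 1. By minimality, $n\ge1$, state $n-1$ is low, and consecutive low states in $[0,n-1]$ are at most $b$ apart.

Let $f_x$ denote the flows under threshold $n$, and define

$$
\mathcal C=\{x<n:S(x)>1\},\qquad Z=\sum_{x\in\mathcal C}f_x(S(x)-1).
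$$

This policy rejects only in states where $u\ge\theta$. Thus (5) gives

$$
\theta K\le1+Z/g. \tag{8}
$$

For $x\in\mathcal C$, let $x^-<x<x^+$ be the nearest low states, and put $A(x)=\sum_{x^-<z\le x}w(z)$. The sets $I(x^-)$ and $I(x^+)$ cover $(x^-,x+b]$. By (7),

$$
A(x)+S(x)+t(x)<2\theta+t(x^-)+t(x^+).
$$

Since $t(x^+)\le t(x)$, we get

$$
0<S(x)-1<t(x^-)-\varepsilon-A(x). \tag{9}
$$

In particular, $t(x^-)>\varepsilon$.

**Step 2: Low states have large arrival rates.** From now on, assume $\varepsilon>0$ and $K':=K-4-1/\varepsilon>0$.

For any $y\ge0$, let $\tilde f_x$ be the flows under threshold $y+1$. Using (2) and the fact that $z/\mu(z)$ is nondecreasing,

$$
g^{y+1}=\sum_{x\le y}\tilde f_x\sum_{z\in I(x)}\frac{c_Nz+\lambda(z)\mathbb 1_{z>y}}{\mu(z)}
\le\Big(\sum_{x\le y}\tilde f_x\Big)\sum_{z\in I(y)}\frac{c_Nz+\lambda(z)}{\mu(z)}.
$$

By (3), the first factor is at most $1/\tau(y)$. Each term of the last sum is at most $w(z)/\theta+\rho(z)\mathbb 1_{z\text{ low}}$.

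Write $G(y)$ for the sum of $\rho(z)$ over the low states in $I(y)$. Since $g^{y+1}\ge Kg$, equation (7) gives

$$
Kt(y)\le\frac{S(y)+t(y)}{\theta}+G(y).
$$

Apply this with $y=x^-$, where $x\in\mathcal C$. As $S(x^-)<\theta$, $1/\theta\le4$ and $t(x^-)>\varepsilon$, we obtain

$$
G(x^-)\ge K't(x^-). \tag{10}
$$

**Step 3: Accounting for service time.** For $x\in\mathcal C$, every low state $z\in I(x^-)$ satisfies $x<z\le x^-+b$. It also satisfies $z<n$, by the choice of $n$. Both identities in (3) therefore give

$$
g\ge\sum_{1\le z<n}f_zt(z)=\sum_{x<n}f_x\sum_{\substack{z\in I(x)\\z<n}}\rho(z)t(z)
\ge\sum_{x\in\mathcal C}f_xG(x^-)\,t(x^-+b). \tag{11}
$$

Since $\mu(z)/z$ is nonincreasing, for every $y\geq0$ we have

$$
\frac{\tau(y+b)}{\tau(y)}\ge\frac y{y+b},\qquad \frac{\tau(y+b)}{\tau(b)}\ge\frac b{y+b}.
$$

Adding these inequalities shows that

$$
\frac1{t(x^-+b)}\le\frac1{t(x^-)}+\frac1{t(b)}\le\frac1\varepsilon+\frac DM.
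$$

Together with (10) and (11), this gives

$$
\sum_{x\in\mathcal C}f_xt(x^-)\le\frac g{K'}\Big(\frac1\varepsilon+\frac DM\Big). \tag{12}
$$

Suppose that $S(x)-1\le t(x^-)-\ell$ on a subset $\mathcal C'\subseteq\mathcal C$, for some $\ell>0$. There, $S(x)-1\le(1-\ell/M)^+t(x^-)$. Since $(1-\ell/M)^+/M\le1/(4\ell)$, inequality (12) implies

$$
\sum_{x\in\mathcal C'}f_x(S(x)-1)\le\frac g{K'}\Big(\frac1\varepsilon+\frac D{4\ell}\Big). \tag{13}
$$

**Step 4: The explicit bound.** There is nothing to prove if $K\le6$. Otherwise take $\varepsilon=\ell=1/2$. By (9), we may use $\mathcal C'=\mathcal C$. Then (8) and (13) give $(K-4)(K-6)\le8+2D$, that is, $K\le5+\sqrt{9+2D}$.

**Step 5: The asymptotic bound.** Let $K$ be sufficiently large, and put

$$
L=\ln K,\qquad \varepsilon=1/L,\qquad \ell=L-3\ln L-8>0.
$$

We claim that

$$
\frac Zg\le\frac{4K}L+\frac{L+D/(4\ell)}{K-4-L}. \tag{14}
$$

If $M\ge4L$, this follows from (9) and (12). Assume therefore that $M<4L$, and write $\Phi_x=\sum_{y\le x}f_y$.

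The states $x\in\mathcal C$ with $\Phi_x\le gK/L^2$ have total flow at most $gK/L^2$. Each has $S(x)-1<M$, so together they contribute at most $4gK/L$ to $Z$.

Consider any other $x\in\mathcal C$. Let $y$ be the largest state at most $x$ with $t(y)\ge\varepsilon$. Then $y\ge x^-$. By (3), we have $\Phi_y\le g/t(y)\le gL$, and $\Phi_z\le(1+\rho(z))\Phi_{z-1}$ for $z\geq1$. Hence

$$
\sum_{y<z\le x}\ln(1+\rho(z))\ge L-3\ln L. \tag{15}
$$

No state in $(y,x]$ is low, so $\rho(z)\le4w(z)$ there. Moreover, $\rho(z)\le w(z)$ whenever $S(z)\ge1$. If $S\ge1$ throughout $(y,x]$, the left side of (15) is thus at most $A(x)$.

Otherwise, let $z_1$ be the first state in $(y,x]$ with $S(z_1)<1$. The terms of (15) before $z_1$ are at most $w(z)$, and the term at $z_1$ is at most $w(z_1)+\ln4$. Since $(z_1,x]\subseteq I(z_1)$, the later terms sum to at most

$$
4\big(S(z_1)+t(z_1)\big)\le4(1+\varepsilon)\le6.
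$$

In both cases $A(x)\ge\ell$. By (9), inequality (13) applies to the set of these states, and (14) follows.

Combining (8) and (14),

$$
D\ge4\ell\Big[(K-4-L)\Big(\theta K-1-\frac{4K}L\Big)-L\Big]=(1-o(1))K^2\ln(K^2)
$$

as $K\to\infty$. The error term depends only on $K$. Therefore $K^2\le(1+o(1))D/\ln D$ as $D\to\infty$, uniformly over all instances. □

## D Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* For $n>e$, equation (2) shows that the ratios $q_z/q_0$ with $z\le e+1$ depend on neither $n$ nor $\Lambda$. It also shows that $q_{e+1}>0$. Thus

$$
P(N>e)\ge\frac{q_{e+1}}{q_0+\dots+q_{e+1}}=:\beta>0,
$$

with $\beta$ independent of $n$ and $\Lambda$. Batches arrive at rate at least $\beta\Lambda$ and are accepted at rate at most $s$. Hence $g^n\ge\beta\Lambda-s$. □

*Proof of Lemma 4.* In recursion (3), the states of the block receive flow as follows:

- $e_i+1$ from $e_i$ only;
- $e_i+b$ from $e_i$ and $e_i+1$;
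- $e_i+b+1$ from $e_i+1$ and $e_i+b$;
- $e_{i+1}$ from $e_i+b+1$ only.

As long as all batches are accepted, the relative flows at $e_i$, $e_i+1$, $e_i+b$ and $e_i+b+1$ are therefore $F$, $\varepsilon F$, $(1+\varepsilon)F$ and $(1+2\varepsilon)F$. The accepted total is at most $m(3+4\varepsilon)F\le7mF$.

Threshold $e_0$ rejects $F$ at $e_0$. A threshold in $(e_i,e_i+b]$ rejects at least $F$ at $e_i+b$. Threshold $e_i+b+1$ rejects $(1+2\varepsilon)F$ at that state. A threshold in $(e_i+b+1,e_{i+1}]$ rejects $F$ at $e_{i+1}$. This proves the first statement.

Under the selective rule, $e_i$ has relative flow $\kappa^iF$. The rejected total is

$$
F\Big(\varepsilon\sum_{i<m}\kappa^i+\kappa^m\Big)\le F\Big(\frac\varepsilon{1-\kappa}+\varepsilon\Big)=\Big(\frac12+2\varepsilon\Big)F.
$$

The last accepting state is $e_m-b$, so the state never exceeds $e_m$. □

## E Proof of the lower bounds in Theorem 1

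*Proof.* In both constructions we set $\lambda(x)=\Lambda$ for $x>e_m$. Once the lower rates are fixed, we choose $\Lambda$ so large that, by Lemma 3, thresholds above $e_m$ may be ignored. The comparison policies never reach these states.

**The factor 2.** Use a block starting at $e_0=0$, so that $F=1$, and take $c_N=\lambda(0)$. By Lemma 4 and (6), every threshold $n\le e_m$ satisfies

$$
g^n\ge\frac{\lambda(0)}{1+7m\lambda(0)\tau(0)}.
$$

The selective rule has rejection cost at most $(\frac12+2\varepsilon)\lambda(0)$. As $\lambda(0)\to0$, its mean number of customers is $O(\lambda(0))$ by (2), so its holding cost is $O(\lambda(0)^2)$. Letting $\lambda(0)\to0$ and then $\varepsilon\to0$ gives $R(b,s)\ge2$.

**Unbounded growth.** Fix $\varepsilon\in(0,1]$, and hence $m$. For large $D$, put

$$
P=\ln D,\qquad Q=\sqrt{D\ln D},\qquad k=\Big\lceil\frac{\ln D}{2\ln(1+\varepsilon)}\Big\rceil.
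$$

We have $1/\mu(i)\le2b/(i\mu(2b))$ for $i\le b$, and $\tau(b)\ge b/\mu(2b)$. Hence $D\le2(1+\ln b)$. For large $D$ it follows that $k\le b/2$, and therefore $\tau(b-k)\le2\tau(b)$.

Set

$$
\lambda(0)=\frac1{\tau(b)},\qquad \rho(z)=\varepsilon\quad(b-k\le z<b),\qquad \rho(b)=Q,\qquad \rho(2b)=\frac PQ.
$$

Give all other states in $[1,2b]$ arrival rate zero, and append a block starting at $e_0=2b$. We first compare rejection costs.

*The comparison policy.* Accept at 0 and $b$, reject at the other states below $2b$, and use the selective rule in the block. The relative flow at $2b$ is $P$. Since $\varepsilon/\ln(1+\varepsilon)\le1+\varepsilon$, the rejected relative flow is at most

$$
k\varepsilon+\Big(\frac12+2\varepsilon\Big)P\le(1+3\varepsilon)P
$$

for large $D$. The denominator in (6) is at least $\tau(0)=D\tau(b)$. The rejection cost is thus at most

$$
\frac{(1+3\varepsilon)P}{D\tau(b)}. \tag{16}
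$$

*Thresholds $n\le b$.* Let $1\le n\le b$, and let $\Psi\ge1$ be the total accepted relative flow. All these batches cross level $b$, so a relative flow $Q\Psi$ is rejected there. By (6),

$$
g^n\ge\frac{Q\Psi}{\tau(b)+\Psi\tau(0)}\ge\frac Q{(D+1)\tau(b)}.
$$

The same bound holds for $g^0=1/\tau(b)$.

*Thresholds $b<n\le e_m$.* The total relative flow below $b$ is now $\Psi=(1+\varepsilon)^k\ge\sqrt D$. The relative flows at $b$ and $2b$ are $Q\Psi$ and $P\Psi$. At least $P\Psi$ is rejected: directly at $2b$ if $n\le2b$, and by Lemma 4 otherwise. The denominator in (6) is at most

$$
\tau(b)\big(1+D+2\Psi+Q\Psi+7mP\Psi\big).
$$

It follows that

$$
g^n\ge\frac P{\tau(b)\big((1+D)/\sqrt D+2+Q+7mP\big)}=(1-o(1))\frac P{Q\tau(b)}.
$$

Since $P/Q=Q/D$, every threshold costs at least $(1-o(1))Q/(D\tau(b))$. The comparison policy has finitely many states, so its holding cost is negligible for small enough $c_N>0$. Dividing by (16) gives

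$$
R(b,s)\ge\frac{1-o(1)}{1+3\varepsilon}\cdot\frac QP=\frac{1-o(1)}{1+3\varepsilon}\sqrt{\frac D{\ln D}}.
$$

The error term depends only on $D$ and $\varepsilon$, and $\varepsilon$ is arbitrary. □

## F Proof of Corollary 1

*Proof.* Let $H_j=\sum_{i=1}^j1/i$. For $s\le b$,

$$
D=1+\frac sb(H_s-1).
$$

For $s\ge b$, we have $\tau(0)=H_b$, while $\tau(b)$ is nonincreasing in $s$. Thus $D$ is nondecreasing in $s$. Its maximum, attained for $s\ge2b$, is $H_b/(H_{2b}-H_b)\sim\log_2b$. The first statement now follows from Theorem 1.

By the same theorem, $R(b,s)$ is bounded exactly when $D$ is bounded. As $b\to\infty$, this means $s\ln s=O(b)$, or equivalently $s=O(b/\ln b)$. □

## G Proof of Theorem 2

*Proof.* Under either condition, Lemma 2 gives $\Delta\ge0$. Suppose that $K>2$, and apply Step 1 of Appendix C with $\varepsilon=0$.

For $x\in\mathcal C$, the inclusion $I(x)\subseteq I(x^-)\cup I(x^+)$ would give

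$$
S(x)\le S(x^-)+S(x^+)<1.
$$

Thus $\mathcal C$ is empty, and (8) gives $K\le2$, a contradiction. The same argument shows that the bound is attained by a finite threshold: threshold 0 if $u(0)\ge1/2$, and threshold $n$ of Step 1 otherwise.

The first construction in Appendix E has $c_N=\lambda(0)=bc_R\lambda(0)$, which proves sharpness. □

## H Proof of Proposition 1

*Proof.* Take $c_R=1$. Let $\varphi_z=\lambda(z)q_z/(\lambda(0)q_0)$ be the relative flow of each size at $z$. As in (3), it equals $\rho(z)$ times the total relative flow of accepted batches that cross level $z$.

Fix $0<\varepsilon<1/10$, put $\kappa=1/(1+2\varepsilon)$, and let $m$ be large. Define $e_i=ib$ for $0\le i\le m$ and $d_i=ib-1$ for $1\le i<m$. Set

$$
\rho(e_i)=\kappa\quad(1\le i\le m),\qquad \rho(d_1)=\varepsilon,\qquad \rho(d_i)=\frac\varepsilon{1+\varepsilon}\quad(2\le i<m).
$$

All other rates in $[1,e_m]$ are zero, and $\lambda(x)=\Lambda$ for $x>e_m$.

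State $d_i$ receives flow from the large batches at $e_{i-1}$ and $d_{i-1}$. State $e_i$ receives flow from the large batches at $e_{i-1}$ and from both sizes at $d_i$. Terms involving $d_0$ or $d_m$ are absent. If everything is accepted, then $\varphi_{e_i}=1$ and $\varphi_{d_i}=\varepsilon$ for $1\le i<m$.

*The comparison policy.* Reject single customers at every $d_i$, reject everything from $e_m$ onward, and accept otherwise. The state never exceeds $e_m$. Write $a_i=\varphi_{e_i}$ and $\sigma_i=\varphi_{d_i}$, with $\sigma_0=\sigma_m=0$. Then

$$
(1+2\varepsilon)a_i=a_{i-1}+\sigma_i,\qquad \sigma_i\le\varepsilon(a_{i-1}+\sigma_{i-1}).
$$

Let $\sigma=\sum_i\sigma_i$. Summing over $1\le i\le m$ gives

$$
2\varepsilon\sum_{i=1}^ma_i\le1+\sigma,\qquad \sigma\le\varepsilon\Big(1+\sum_{i=1}^ma_i+\sigma\Big).
$$

Hence $\sigma\le(1+2\varepsilon)/(1-2\varepsilon)$, and $\sum_ia_i$ is bounded independently of $m$. The values $a_i$ with $i<m$ do not depend on $m$, so $a_m=\kappa a_{m-1}\to0$. For large $m$, the relative flow of rejected customers is therefore

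$$
\sigma+(b+1)a_m\le1+5\varepsilon.
$$

*Threshold pairs.* Consider a pair under which the state never exceeds $e_m$. Let $e_j$ be the first of $e_0,\dots,e_m$ at which large batches are rejected. It exists, since otherwise the state would exceed $e_m$. Define $e_i$ in the same way for single customers, with $i=\infty$ if there is no such state.

We have $\varphi_{e_{\min(i,j)}}\ge\kappa$, and $\varphi_{e_{l+1}}\ge\kappa\varphi_{e_l}$ for $l<j$. If $j<i+b$, a relative flow of at least $\kappa^b$ large batches is rejected at $e_j$. Otherwise, a relative flow of at least $\kappa^b$ single customers is rejected at each of $e_i,\dots,e_{i+b-1}$. In both cases the relative flow of rejected customers is at least $b\kappa^b$.

These pairs induce only finitely many chains. For each of them, and for the comparison policy, $q_0\to1$ as $\lambda(0)\to0$. For small $\lambda(0)$, the ratio of rejection costs is thus at least

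$$
(1-\varepsilon)\frac{b\kappa^b}{1+5\varepsilon}.
$$

The remaining pairs can exceed $e_m$. They have only finitely many restrictions to $[0,e_m]$, so the proof of Lemma 3 shows that their costs tend uniformly to infinity with $\Lambda$. Choose $\Lambda$ large and then $c_N>0$ small. The displayed ratio tends to $b$ as $\varepsilon\to0$, which completes the proof. □
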